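# Below the Gradient Bias: Stationary Points from Biased Values and Higher Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Shyam and Bullins (2026) study smooth nonconvex optimization with stochastic derivatives of biases $B_1,\dots,B_p$, at accuracies no finer than the largest bias. We determine how much further one can go when the objective is also Lipschitz and the oracle's function values have bounded variance and some finite bias $B_0$. Fix the smoothness, suboptimality and noise parameters, and let $B_{p+1}$ be the Lipschitz constant of $\nabla^pF$. With $N$ queries in dimension $d$, no randomized algorithm guarantees a gradient norm below a constant times $\min\{1,\mathcal B\}$, where

$$\mathcal B=\min\Big\{B_1,\ \min_{2\le q\le p+1}\big(B_0\sqrt D\big)^{1-1/q}B_q^{1/q}\Big\},\qquad D=\max\{1,\,d/\log N\}.$$

Conversely, every accuracy $\epsilon\le1$ above a constant times $\mathcal B$ is attained once $N$ exceeds a fixed polynomial in $d$, $B_0$ and $1/\epsilon$. One unbiased order therefore removes the error floor.

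We also find the price for small $\epsilon$. If order $q\ge2$ is unbiased and all lower orders, values included, have fixed positive biases, the complexity is $\tilde\Theta(d^{q-1}\epsilon^{-2q})$ for $d\ge C\log(1/\epsilon)$. With unbiased values and Hessians and a fixed positive gradient bias, it is $\Theta(d\epsilon^{-2}+\sqrt d\,\epsilon^{-3})$ for $d\ge1/\epsilon$.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be bounded below, with Lipschitz derivatives up to order $p$. We seek an $\epsilon$-stationary point, meaning a point $x$ with

$$\|\nabla F(x)\|\le\epsilon .$$

With unbiased stochastic gradients and $p=1$, this takes $\Theta(\epsilon^{-4})$ queries in high dimension [4]. Unbiased stochastic Hessians lower the cost to $\Theta(\epsilon^{-3})$, and further derivatives do not improve it [3].

Now let the estimate of $\nabla^jF$ carry a bias of norm at most $B_j$. Stochastic gradient descent then reaches accuracy $O(B_1)$ and can stall there [1]. Shyam and Bullins [18] extend this model to higher orders and study the target $O(\epsilon+\max_{j\ge1}B_j)$. They ask for further situations in which higher derivatives help.

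Their oracle also returns an estimate of $F(x)$, which they neither constrain nor use. We show that any finite bound on its bias and variance changes the problem. Higher derivatives determine $F$ up to a polynomial, and even crude values reveal that polynomial if they are taken far enough apart. An algorithm can thus recover the gradient without reading the gradient oracle. We ask how small $\epsilon$ can then be, and at what cost.

### 1.1 Our Main Contributions

All results concern Lipschitz objectives and a finite value bias $B_0$. The order $p$ and the smoothness, suboptimality and noise parameters are positive constants. The dimension, accuracy and biases may vary.

**A Lower Bound for Every Bias Profile.** Combining values with $q$th derivatives over a distance $R$ gives a gradient estimate with bias about $B_0\sqrt d/R+B_qR^{q-1}$ and variance about $(d/R+R^{q-1})^2$. Theorem 1 shows that, for $\epsilon\le c\min\{1,B_1\}$, no strategy does much better. If any randomized algorithm succeeds with $N$ queries, then some pair $(q,R)$ has bias $O(\epsilon)$ once $d$ is replaced by $\max\{1,d/\log N\}$. In sufficiently high dimension, $N$ is also at least a constant times the cost of using that pair.

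**Matching Rates.** Theorem 2 attains this cost with a momentum method that uses only values and tensor–vector products of one order. Suppose the lowest unbiased order is $q\ge2$ and the lower orders have fixed positive biases. For small $\epsilon$ and $d\ge C\log(1/\epsilon)$, the complexity is then $\tilde\Theta(d^{q-1}\epsilon^{-2q})$ (Corollary 1). Without any unbiased order, sufficiently small $\epsilon$ is unattainable.

**The Error Floor for a Given Budget.** Theorem 3 trades queries for tolerance to value bias. With Theorem 1, it identifies the floor $\mathcal B$ up to constants, for accuracies below a constant and budgets above a fixed polynomial (Corollary 2). For example, the term contributed by the Hessian is $\sqrt{B_0B_2}\,D^{1/4}$. If $B_0=\dots=B_p=B\le1$, the floor is $\Theta(B)$, so the target of [18] is the best possible for equal biases.

### 1.2 Additional Related Works

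**Inexact Function Values.** The closest precedents for our floor concern values alone. Risteski and Li [16] find the tolerable error for convex minimization with polynomially many queries. Jin et al. [12] do so for approximate local minima. Both hide a random direction inside the error tolerance, and we use the same idea.

For noisy values, Shamir [17] proves a quadratic dependence on $d$ for convex problems. Akhavan et al. [2] find stationary points with $O(d^2\epsilon^{-4-2/p})$ noisy values, under a different noise model. Recent work treats admissible noise for highly smooth zeroth-order problems [14] and zeroth-order residual tracking under partial information [9]. We know of no earlier lower bound for the regime below $B_1$ in which values and higher derivatives are both available. For $D=1$, the expression $B_0^{1-1/q}B_q^{1/q}$ is that of the Landau–Kolmogorov inequality [13].

**Techniques.** Our lower bound builds on the randomly rotated chains of Carmon et al. [7] and the Bernoulli masking of Arjevani et al. [3, 4], which [18] also uses. Our first algorithm combines Gaussian smoothing [15] with normalized momentum [10]. Its correction term extends multi-point extrapolation [11] and Hessian-based corrections [3, 19]. Our second algorithm reweights Gaussian samples as in [6, 8].

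### 1.3 Paper Organization

Section 2 gives the model, Section 3 the lower bound, and Section 4 the algorithms and resulting rates. Full proofs are in the appendices.

**Notation.** For a tensor $A$, $\|A\|$ is the supremum of $|A[h_1,\dots,h_j]|$ over unit vectors. For $A$ of order $q$, $A[h]^{q-1}$ is the vector obtained by inserting $h$ in $q-1$ slots. Unless stated otherwise, the positive constants $c,C$ depend only on $p,\Delta,L_{0:p},\sigma_{0:p}$, and they may change between occurrences. The notation $\tilde\Theta$ hides powers of $\log(d/\epsilon)$.

## 2 Setup and Background

### 2.1 Function Class

Fix $p\ge1$ and positive $\Delta,L_0,\dots,L_p$. The class $\mathcal F$ consists of all $F\in C^p(\mathbb R^d)$ such that $F(0)-\inf F\le\Delta$ and $\nabla^jF$ is $L_j$-Lipschitz for $0\le j\le p$. It is a subclass of the class in [18], so our lower bounds hold for that class too.

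### 2.2 Oracles

Fix positive $\sigma_0,\dots,\sigma_p$, and let $B_0,\dots,B_p\in[0,\infty)$. A query at $x$ draws a fresh random seed and returns

$$Y_j(x)=\nabla^jF(x)+b_j(x)+\xi_j(x),\qquad 0\le j\le p .$$

Here $b_j$ is deterministic, $\|b_j(x)\|\le B_j$, $\mathbb E\xi_j(x)=0$ and $\mathbb E\|\xi_j(x)\|^2\le\sigma_j^2$. We set $B_{p+1}=L_p$ and $Y_{p+1}=0$, so that smoothness acts as one more biased oracle.

We say that **$N$ queries suffice** if some randomized algorithm makes at most $N$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$, for every $F\in\mathcal F$ and every such oracle. The algorithm knows all parameters. Let $N^\star$ be the least such $N$.

A **pair** $(q,R)$ consists of an order $q\in\{2,\dots,p+1\}$ and a radius $R>0$. For $D\geq 1$, define

$$\beta_D(q,R)=\frac{B_0\sqrt D}{R}+B_qR^{q-1},\qquad V(q,R)=\Big(\frac dR+R^{q-1}\Big)^2 .$$

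## 3 Lower Bounds

Some information about values is needed to go below $B_1$. The functions $4\epsilon\sqrt{1+\|x\|^2}\pm2\epsilon x_1$ have identical derivatives of every order at least two, and no common $\epsilon$-stationary point. If $B_1\ge2\epsilon$, they also admit the same gradient oracle. The next theorem limits what values can add.

**Theorem 1.** *Let $\epsilon\le c\min\{1,B_1\}$, and suppose that $N\ge2$ queries suffice. Put $D=\max\{1,d/\log N\}$. Then some pair $(q,R)$ satisfies*

$$\beta_D(q,R)\le C\epsilon. \tag{1}$$

*If $D\ge C$, the pair can be chosen so that also*

$$N\ \ge\ c\,\frac{V(q,R)}{\epsilon^2}\,\min\Big\{1+\frac1{\epsilon R},\ D\Big\}. \tag{2}$$

*Proof Sketch.* For a given $R$, we build a chain with about $1/(\epsilon R)$ links, or a single link if $\epsilon R$ is large. The only trace of the next link is a term $\epsilon\,\zeta(x/R)\langle v,x\rangle$, where $\zeta$ is a known cutoff and $v$ is an unknown random vector.

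The gradient of this term is hidden by $B_1$. Its $q$th derivative has size $\epsilon R^{1-q}$, so it is either hidden by $B_q$ or takes $R^{2q-2}/\epsilon^2$ queries to detect. Its value has typical size $\epsilon R/\sqrt d$, so it is either hidden by $B_0$ or takes $d^2/(\epsilon R)^2$ queries to exploit. Values become easier to use as $R$ grows, while higher derivatives become harder. We take $R$ at the crossover.

The usual chain has one hidden vector per link. There, a long query can amplify a weak correlation learned from values. We instead give each link two vectors. A *door* carries the lasting decrease in $F$. A *key* exposes the door, and acts only where the query's component in the key subspace has norm $O(R)$. The algorithm must then reach constant correlation with each key. Appendix A has the proof.

## 4 Upper Bounds

### 4.1 Momentum Without Gradients

**Theorem 2.** *Let $\epsilon\le1$, and let $(q,R)$ satisfy $\beta_d(q,R)\le c\epsilon$. Then, for every $B_1$, Algorithm 1 shows that*

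$$N^\star\le C\,\frac{V(q,R)}{\epsilon^2}\Big(1+\frac1{\epsilon R}\Big).$$

The algorithm uses the following form of Peano's kernel theorem.

**Lemma 1.** *Let $n\ge1$. Let $\Lambda\varphi$ denote one of $\varphi(0)$, the quotient $(\varphi(a)-\varphi(0))/a$ with $0<a\le1$, or, if $n\ge2$, $\varphi'(0)$. There are weights $w_i$ and a kernel $\mathcal K$ such that*

$$\Lambda\varphi=\sum_{i=1}^nw_i\varphi(i)+\int_0^n\mathcal K(t)\varphi^{(n)}(t)\,dt$$

*for every scalar or vector function $\varphi$ with Lipschitz $(n-1)$th derivative. Moreover, $\sum_i|w_i|+\|\mathcal K\|_1$ is bounded in terms of $n$ alone.*

Take $n=q-1$. Write $(w,\mathcal K)$ for the rule representing $\varphi(0)$, and $(\bar w,\bar{\mathcal K})$ for the rule representing the quotient. One query estimates a remainder integral:

$$\mathrm{Rem}_{\mathcal K}(x,h)=\|\mathcal K\|_1\,\mathrm{sign}(\mathcal K(t))\,Y_q(x+th)[h]^{q-1},$$

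where $t$ has density $|\mathcal K|/\|\mathcal K\|_1$. With $s=R/\sqrt d$ and $Z\sim\mathcal N(0,I_d)$, our gradient estimator is

$$G(x)=\sum_{i=1}^{q-1}w_i\,\frac{Y_0(x+isZ)-Y_0(x-isZ)}{2is}\,Z+\mathrm{Rem}_{\mathcal K}(x,sZ).$$

Every call uses fresh randomness.

> **Algorithm 1: Momentum from values and $q$th derivatives**
>
> 1. Set $a=c\epsilon^2/V(q,R)$, $T=\lceil C/(aR\epsilon)\rceil$ and $x_0=0$.
> 2. Let $g_0$ be the average of $\lceil1/a\rceil$ calls to $G(x_0)$.
> 3. For $t=0,\dots,T-1$:
>    - Set $h_t=-Rg_t/\|g_t\|$ (zero if $g_t=0$) and $x_{t+1}=x_t+ah_t$.
>    - Compute $J_t=G(x_t)+\sum_{i=1}^{q-1}\bar w_iG(x_t+ih_t)+\mathrm{Rem}_{\bar{\mathcal K}}(x_t,h_t)$.
>    - Set $g_{t+1}=(1-a)g_t+aJ_t$.
> 4. Return a uniformly random one of $x_0,\dots,x_{T-1}$.

*Proof Sketch.* Value differences estimate gradients of Gaussian smoothings of $F$. The first rule removes the smoothing, and the second transports the momentum from $x_t$ to $x_{t+1}$. The expected error of $g_t$ stays at $O(\beta_d+\sqrt{aV})$. See Appendix B.

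**Corollary 1.** *Let $B_0$ be fixed. Suppose either that $B_q=0$ for some $2\le q\le p$ and $B_1,\dots,B_{q-1}$ are fixed and positive, or that all of $B_1,\dots,B_p$ are fixed and positive. For sufficiently small $\epsilon$, the following bounds on $N^\star$ hold up to constants. All constants here may also depend on the fixed biases.*

| Value bias | Lowest unbiased derivative | Dimension | Lower bound | Upper bound |
|---|---|---|---|---|
| $B_0>0$ | $q$ | $d\ge C\log(1/\epsilon)$ | $\big(d/\log(d/\epsilon)\big)^{q-1}\epsilon^{-2q}$ | $d^{q-1}\epsilon^{-2q}$ |
| $B_0=0$ | $q$ | $d\ge1/\epsilon$ | $d^{2-2/q}\epsilon^{-2}+d^{2-3/q}\epsilon^{-3}$ | the same |
| $B_0=0$ | none | $d\ge\epsilon^{-3}$ | $d^2\epsilon^{-3-3/p}$ | the same |

Two further observations follow from the proof of Theorem 2.

- If $B_1+B_q\le c\epsilon$, we may replace $G$ by $Y_1$ and take $R=V=1$. This gives $O(\epsilon^{-3})$ queries for every $q$ and $d$. The dependence on order and dimension in the first two rows is thus a cost of going below the gradient bias.
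- If $\sup F-\inf F=O(1)$, the constant $0$ is a valid value oracle for $F-\inf F$, with $B_0=O(1)$. For such $F\in\mathcal F$ with $p\ge2$, it follows that $O(d\epsilon^{-4})$ unbiased stochastic Hessian–vector products suffice, with no values or gradients.

### 4.2 Trading Queries for Bias

Theorem 2 uses $\beta_d$, whereas Theorem 1 uses $\beta_D$. A larger budget closes this gap.

**Theorem 3.** *Let $\epsilon\le1$ and $1\le\lambda\le\sqrt d$. If $\beta_{d/\lambda^2}(q,R)\le c\epsilon$, then $N^\star\le Ce^{\lambda^2}d\,V(q,R)\,\epsilon^{-6}$.*

*Proof Sketch.* Samples from one Gaussian can be reweighted to represent a shift by $\lambda$ standard deviations in any direction. The weights are nonnegative with mean one, so they do not amplify bias. This lengthens every finite difference by a factor $\lambda$, at a variance cost of $e^{\lambda^2}$. See Appendix C. The method uses a net of the sphere, and we claim only a query bound.

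**Corollary 2.** *For $N\ge2$, let $D=\max\{1,d/\log N\}$ and*

$$\mathcal B(N)=\min\Big\{B_1,\ \min_{2\le q\le p+1}(B_0\sqrt D)^{1-1/q}B_q^{1/q}\Big\}.$$

*If $N$ queries suffice, then $\epsilon\ge c\min\{1,\mathcal B(N)\}$. Conversely, $N$ queries suffice if $C\mathcal B(N)\le\epsilon\le1$ and $N\ge(2d(1+B_0)/\epsilon)^C$.*

In particular, every positive accuracy is attainable if and only if at least one of $B_0,\dots,B_p$ is zero.

## 5 Conclusion

For smooth Lipschitz objectives with values of bounded bias and variance, the error floor depends on the whole bias profile and on the query budget. Below the gradient bias, an unbiased higher derivative can make an otherwise impossible accuracy attainable. Its order sets the exponents of both $d$ and $\epsilon$.

The first row of Corollary 1 retains a logarithmic gap. We have not determined the complexity in dimensions below the stated ranges, or when $\epsilon$ is within a constant factor of $B_1$. Our upper bounds use the Lipschitz constant $L_0$, and we do not know whether the same rates hold without it.

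## A Theorem 1 Proof

### A.1 Preliminaries

Split $\mathbb R^d$ orthogonally as $E'\oplus E''$, with $\dim E''=d''=\lceil d/2\rceil$. Write $x''$ for the component of $x$ in $E''$. The *doors* $u_1,\dots,u_T\in E'$ are orthonormal. The *keys* $v_1,\dots,v_T\in E''$ are *admissible* if all their norms lie in $[1/2,2]$. *Link $k$* consists of $u_k$ and $v_k$. Put $y_k=\langle u_k,x\rangle$ and $z_k=\langle v_k,x\rangle$.

Fix four $C^\infty$ functions of one variable:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
- $\phi$ is nonnegative and nondecreasing, $\phi'$ has compact support, and $\phi'=12$ on $[-2,2]$.
- $\Phi$ is nondecreasing and vanishes on $(-\infty,1]$, $\Phi'$ has compact support, and $\Phi'=A$ on $[2,4]$.
- $\kappa$ is convex on $[0,\infty)$, equals $t^2/2$ on $[0,1]$, and is affine on $[2,\infty)$.

The constants $A$, $M$ and $A'$ are chosen in the proof of Lemma 2.

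**The chain.** Let $\varrho=3M\sqrt T$ and $\Gamma_k=\chi\big(2\sum_{i<k}\chi(y_i-2)\big)$. Define

$$h=\sum_{k=1}^T\Gamma_k\,\chi(y_k-1)\big[\phi(z_k)+(1-\chi(z_k))\phi(y_k)\big],$$

$$g=\varrho^2\kappa(\|x\|/\varrho)-\chi(\|x\|^2/\varrho^2)\sum_{k=1}^T\Phi(y_k),\qquad f=g-\chi\big(\|\nabla g\|^2/M^2\big)\,h .$$

Door $j$ is *open* at $x$ if $\|x\|<2\varrho$ and $y_j\ge1$. Let $k(x)$ be one plus the largest index of an open door, or $1$ if none is open.

**The single link.** Here $T=1$, there are no doors, and $k(x)=1$ everywhere. With $\omega=\min\{1,1/R\}$, define

$$f=A'\sqrt{\omega^2+\|x\|^2}-2\chi(\|x\|^2)\,z_1 .$$

**Lemma 2.** *There are constants $K\geq 1$ and $\theta\in(0,1/4]$ such that both constructions have the following properties for admissible keys.*

*(a) There are smooth functions $f^{(k)}$, determined by links $i<k$, and $e_k$, determined by links $i\le k$, such that $f=f^{(k(x))}+e_{k(x)}$ near each point $x$. For $0\le j\le p$, $\|\nabla^je_k\|\le K$ everywhere.*

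*(b) For $k\le T$, there is a function $\zeta_k$, determined by doors $i<k$, with $|\zeta_k(x)|\,\|x''\|\le K$. Whenever $|z_k|\le\theta\|x''\|$, we have $e_k(x)=-\zeta_k(x)z_k$.*

*(c) If $k(x)\le m\le T$ and $|z_m|\le\theta\|x''\|$, then $\|\nabla f(x)\|\ge1/2$.*

*(d) There are constants $c_1,C_0>0$ such that $F=4\epsilon Rf(\cdot/R)$ lies in $\mathcal F$ whenever $\epsilon\le c$, $R\ge R_{\min}:=C_0\epsilon^{1/p}$ and, for the chain, $T\le c_1/(\epsilon R)$.*

*Proof.* We begin with the chain. In the derivative estimates, "bounded" means bounded independently of $d$, $T$ and $M\ge1$, for orders up to $p+2$.

*Derivative estimates.* Let $\psi$ be a smooth function whose derivatives are all bounded. By orthonormality, the derivatives of $\sum_i\psi(y_i)$ of order at least two are bounded.

Apply this to $S=2\sum_{i<k}\chi(y_i-2)$. Since $S\ge0$ has bounded Hessian, $\|\nabla S\|^2\le CS$. The derivatives of $\Gamma_k=\chi(S)$ vanish unless $S\le2$, so they are bounded.

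The $k$th summand of $h$ vanishes with all its derivatives unless $y_k<3$ and $y_i>3$ for all $i<k$. These regions are disjoint. Hence $h$ and its derivatives are bounded. As $h$ does not involve $A$, we can fix $A\ge5+\sup\|\nabla h\|$.

The sum $\sum_k\Phi(y_k)$ is $O(T)$, has gradient $O(\sqrt T)$, and has bounded higher derivatives. The $j$th derivative of $\chi(\|x\|^2/\varrho^2)$ is $O(\varrho^{-j})$. By the product rule, their product has gradient at most $C_1\sqrt T$ and bounded higher derivatives. For $j\ge1$, the $j$th derivative of the radial term of $g$ is $O(\varrho^{2-j})$. Thus the derivatives of $g$ of order at least two are bounded.

On the support of $\chi(\|\nabla g\|^2/M^2)$ we have $\|\nabla g\|\le\sqrt2M$. This cutoff therefore has bounded derivatives up to order $p+1$, and so does $f-g$. Say $\|\nabla(f-g)\|\le C_2$.

Fix $M=\max\{2,C_1,C_2+1\}$ and $\theta=1/(2M)$. For $\|x\|\ge\varrho$ the radial term has gradient norm at least $\varrho$, so

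$$\|x\|\ge\varrho\quad\Longrightarrow\quad\|\nabla g(x)\|\ge(3M-C_1)\sqrt T\ge2M. \tag{3}$$

*Part (a).* Define $f^{(k)}$ and $g^{(k)}$ by setting $u_j=v_j=0$ for $j\ge k$. The estimates above, including (3), also hold for them. Set $e_{T+1}=0$, and for $k\le T$ put

$$\zeta_k=12\,\chi\big(\|\nabla g^{(k)}\|^2/M^2\big)\Gamma_k,\qquad e_k=-\frac{\zeta_k}{12}\big[\phi(z_k)-\phi(0)+(1-\chi(z_k))\phi(y_k)\big].$$

The functions $e_k$ and their derivatives are bounded. Let $k=k(x)$. The identity in (a) is trivial if $k=T+1$.

If $k\le T$ and $\|x\|<2\varrho$, then $y_j<1$ near $x$ for all $j\ge k$. There $g=g^{(k)}$, the summands of $h$ beyond $k$ vanish, and $\chi(y_k-1)=1$. This gives $f=f^{(k)}+e_k$ near $x$.

If $\|x\|\ge2\varrho$, then by (3), near $x$ both $f$ and $f^{(1)}$ equal the radial term, and $e_1=0$.

*Part (b).* If $\zeta_k(x)\ne0$, then $\|\nabla g^{(k)}(x)\|<2M$, so $\|x\|<\varrho$ by (3). In this ball the $E''$-component of $\nabla g^{(k)}(x)$ is $x''$. Hence $\|x''\|<2M$, which bounds $|\zeta_k(x)|\,\|x''\|$. If also $|z_k|\le\theta\|x''\|$, then $|z_k|\le1$, and the bracket in $e_k$ equals $12z_k$.

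*Part (c).* Suppose $\|\nabla f(x)\|<1/2$. Then $\|\nabla g(x)\|<M$ and $\|x\|<\varrho$, so near $x$

$$f=\tfrac12\|x\|^2-\sum_k\Phi(y_k)-h.$$

Door $T$ is not open, so $y_T<1$. Let $k$ be the first index with $y_k<4$. If $y_k\ge2$, then $\langle\nabla f,u_k\rangle\le4-A+\|\nabla h\|\le-1$.

If $y_k<2$, then $h=\phi(z_k)+(1-\chi(z_k))\phi(y_k)$ near $x$. There are two cases.

- If $z_k\le2$, then $\langle\nabla f,v_k\rangle\le z_k-\|v_k\|^2\phi'(z_k)\le-1$.
- If $z_k>2$, then $\langle\nabla f,u_k\rangle\le y_k-\phi'(y_k)\le-1$.

Since $\|v_k\|\le2$, every case contradicts $\|\nabla f(x)\|<1/2$.

*Part (d).* The estimates give $F(0)-\inf F\le C\epsilon RT$, $\|\nabla F\|\le C\epsilon\sqrt T$, and $\|\nabla^{j+1}F\|\le C\epsilon R^{-j}$ for $1\le j\le p$. Under the hypotheses, with $\epsilon\le 1\le C_0$, we have $\epsilon RT\le c_1$, $\epsilon^2T\le c_1$ and $\epsilon R^{-j}\le1/C_0$. Small $c_1$ and large $C_0$ suffice.

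*The single link.* Take $f^{(1)}=A'\sqrt{\omega^2+\|x\|^2}$, $\zeta_1=2\chi(\|x\|^2)$ and $e_1=-\zeta_1z_1$. Parts (a) and (b) are immediate. Fix $A'\ge4+2\sup\|\nabla e_1\|$, uniformly over admissible keys.

For $\|x\|\ge1$ we have $\|\nabla f\|\ge A'/\sqrt2-\|\nabla e_1\|\ge1$. For $\|x\|<1$, the gradient is a multiple of $x$ minus $2v_1$. Under the hypothesis of (c), its norm is therefore at least $2\sqrt{1/4-\theta^2}\ge1/2$.

Finally, $F\ge0$, $F(0)\le4A'\epsilon$, and $\|\nabla^{j+1}F\|\le C\epsilon\min\{1,R\}^{-j}$ for $0\le j\le p$. This gives (d). ∎

### A.2 The Bound at One Radius

Assume the hypotheses of Theorem 1, with $c$ small enough that $B_1>24K\epsilon$ and $R_{\min}\le1$.

Call order $0$ *visible* at radius $R$ if $B_0\sqrt D/R\le24K\epsilon$. Call order $j\in\{1,\dots,p\}$ *visible* if $B_jR^{j-1}\le24K\epsilon$. The other orders are *hidden*, and order $1$ is always hidden.

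The *cost* of order $0$ is $d^2/(\epsilon R)^2$, and that of order $j\ge2$ is $R^{2j-2}/\epsilon^2$. Let $\nu(R)$ be the least cost of a visible order, or $\infty$ if none is visible. Put $\tau(R)=\min\{1+1/(\epsilon R),D\}$.

**Lemma 3.** *There are constants $D_0>1$ and $c_2>0$ such that, if $D\ge D_0$ and $R\ge R_{\min}$, then $\nu(R)<\infty$ and $N\ge c_2\tau(R)\nu(R)$.*

*Proof.* Write $\nu=\nu(R)$. We take $c_1\le1$ small and then $D_0\ge1/c_1$ large. Note that $d=D\log N$.

*The instance.* If $\epsilon R\le c_1$, use the chain and put $T_0=\lfloor c_1\min\{1/(\epsilon R),D\}\rfloor$. Otherwise use the single link and put $T_0=1$. In both cases $T_0\ge\max\{1,c\,\tau(R)\}$. Set $T=\min\{T_0,N+1\}$.

Draw the doors as a uniformly random orthonormal system. Independently, draw independent keys from $\mathcal N(0,I/d'')$ on $E''$. By chi-squared tail bounds, the keys are admissible except with probability $2Te^{-d/10}\le0.02$.

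*The oracle.* We rescale queries and answers so that the objective is $f$. The bias and noise allowances of order $j$ become $B_jR^{j-1}/(4\epsilon)$ and $\bar\sigma_j=\sigma_jR^{j-1}/(4\epsilon)$.

The seed consists of independent $\iota\sim\mathrm{Bernoulli}(\pi)$ and $\gamma\sim\mathcal N(0,1)$, where $\pi=\min\{1,C/\nu\}$. With $k=k(x)$, the answers are as follows.

| Order | If hidden | If visible |
|---|---|---|
| $0$ | $f^{(k)}(x)+e_k(x)\,\mathbf 1\{\lvert e_k(x)\rvert>6K/\sqrt D\}$ | $f^{(k)}(x)+e_k(x)+\bar\sigma_0\gamma$ |
| $j\ge1$ | $\nabla^jf^{(k)}(x)$ | $\nabla^jf^{(k)}(x)+(\iota/\pi)\nabla^je_k(x)$ |

For admissible keys, this is a valid oracle by Lemma 2(a). Hidden orders have no noise, and their biases, at most $6K/\sqrt D$ or $K$, are within the allowances. Visible orders are unbiased. For visible $j\ge2$, the variance is at most $K^2(1-\pi)/\pi\le\sigma_j^2\nu/16\le\bar\sigma_j^2$, provided the constant in $\pi$ is large.

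*A reference run.* We compare the true run with one that uses the same links, seeds and algorithmic coins. The reference run maintains a level $m$, initially $1$. Links $i<m$ are *revealed*. Its history consists of the algorithm's coins, the past bits $\iota$, the past answers and the revealed links. Let $\mu$ be the conditional mean of $v_m$ given this history.

At a query $x$, it computes $k$ like $k(x)$ but ignores doors $j\ge m$. Thus $k\le m$.

- If $\iota=1$, it reveals link $m$, answers from the table with this $k$, and raises the level by one.
- If $\iota=0$, it answers from the table with this $k$, with one exception. When $k=m$, the value returned is $f^{(m)}(x)$ if order $0$ is hidden, and
$$f^{(m)}(x)-\zeta_m(x)\langle v_m,x\rangle+\bar\sigma_0\gamma \tag{4}$$
if it is visible. If afterwards $\|\mu\|>\theta/2$, the run reveals link $m$ and raises the level by one.

The run *halts* if the level reaches $T+1$.

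The only answers involving unrevealed vectors are those in (4). They are linear measurements of $v_m$ with independent Gaussian noise, and their coefficients are determined by the history. By induction, the following hold before each query, conditionally on the history.

- The unrevealed doors form a uniform orthonormal system in the complement of the revealed doors in $E'$.
- Independently, $v_m\sim\mathcal N(\mu,\Sigma)$ with $\|\mu\|\le\theta/2$ and $\Sigma\preceq I/d''$. If order $0$ is hidden, then $\mu=0$.
- Independently of both, the later keys have their original law.

*Levels rise slowly.* A measurement (4) has coefficient vector $\alpha=-\zeta_m(x)x''$, with $\|\alpha\|\le K$. The Gaussian update changes $\mu$ by a conditionally centered vector with second moment

$$\frac{\|\Sigma \alpha\|^2}{\alpha^\top\Sigma \alpha+\bar\sigma_0^2}\le\frac{K^2}{(d''\bar\sigma_0)^2}\le\frac{C\epsilon^2R^2}{d^2}\le\frac C\nu .$$

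Sum $\|\mu\|^2$ over all levels reached so far, freezing each term just before its link is revealed. This sum starts at zero, and its expectation grows by at most $C/\nu$ per query. Each rise triggered by $\mu$ leaves a term larger than $\theta^2/4$. Rises triggered by $\iota$ have probability at most $C/\nu$ per query. Therefore

$$\mathbb E[\text{number of rises}]\le CN/\nu . \tag{5}$$

*The runs usually agree.* Count the output as a final, unanswered query. Call a reference query at level $m$ *typical* if no door $j\ge m$ is open at it and

$$|\langle v_m-\mu,x\rangle|\le6\|x''\|/\sqrt D .$$

The displayed condition fails with conditional probability at most $2e^{-18d''/D}\le2N^{-9}$.

For the doors we use the cap bound [5]: if $u$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a unit vector, then $\Pr(\langle u,e\rangle\ge t)\le e^{-nt^2/2}$ for $t\ge0$. Here $n\ge\lfloor d/2\rfloor-T\ge d/4$. So a given unrevealed door is open with conditional probability at most

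$$\exp\Big(-\frac d{32\varrho^2}\Big)\le\exp\Big(-\frac{\log N}{288M^2c_1}\Big)\le N^{-12}.$$

Since $T\le N+1$, all queries are typical except with probability at most $3(N+1)N^{-9}<0.02$.

Take $D_0$ large enough that $6/\sqrt D\le\theta/2$. A typical query then has $k=k(x)\le m$ and $|z_m|\le\theta\|x''\|$. Lemma 2(b) gives $e_m(x)=-\zeta_m(x)z_m$. If order $0$ is hidden, then $\mu=0$, so also $|e_m(x)|\le6K/\sqrt D$. The true and reference answers therefore coincide.

*Conclusion.* Suppose the keys are admissible, all queries are typical, and the reference run does not halt. By induction the two runs agree. By Lemma 2(c), the output has $\|\nabla F\|\ge2\epsilon$, so the algorithm fails.

The algorithm succeeds with probability at least $2/3$ on each admissible instance. Hence

$$\Pr(\text{halt})\ge\tfrac23(0.98)-0.02>0.6 .$$

Halting requires $T$ rises, and each query causes at most one. Thus $T\le N$, which forces $T=T_0$. Now (5) gives $0.6\,T_0\le CN/\nu$, proving both claims. ∎

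### A.3 Choosing the Radius

*Case $D\ge D_0$.* The function $\tau$ is continuous, nonincreasing and at least $1$. So the radii satisfying both

$$B_0\sqrt D/R\le24K\epsilon\qquad\text{and}\qquad N\ge c_2\tau(R)\,d^2/(\epsilon R)^2 \tag{6}$$

form an interval $[R^*,\infty)$ with $R^*>0$.

If $R^*\le R_{\min}$, take the pair $(p+1,R^*)$. Then $B_{p+1}(R^*)^p\le C\epsilon$, and $V\le4d^2/(R^*)^2$ because $R^*\le1$. So (6) gives (1) and (2).

Otherwise, consider $R\in[R_{\min},R^*)$. Since (6) fails, Lemma 3 shows that the cheapest visible order is not $0$. Hence some $q\in\{2,\dots,p\}$ satisfies

$$B_qR^{q-1}\le24K\epsilon\qquad\text{and}\qquad N\ge c_2\tau(R)R^{2q-2}/\epsilon^2. \tag{7}$$

Let $R\uparrow R^*$ along a sequence on which $q$ is constant. Then (6) and (7) both hold at $R^*$. Adding them gives (1) and (2).

*Case $D<D_0$.* Only (1) is needed. Put $R=\max\{R_{\min},B_0/(4K\epsilon)\}$, so that $B_0\sqrt D/R\le C\epsilon$. If $R=R_{\min}$, take $q=p+1$.

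Otherwise $B_0=4K\epsilon R$. Suppose that $B_qR^{q-1}\ge4K\epsilon$ for every $2\le q\le p$. Use the single link with $v_1=e$ or $v_1=-e$, for a unit vector $e\in E''$. By Lemma 2(a), returning the value and derivatives of $f^{(1)}$ is a valid rescaled oracle for both functions.

Their rescaled gradients differ by a vector of norm $4$ inside the unit ball, and both have norm at least $1$ outside it. The two objectives thus have no common $\epsilon$-stationary point. The algorithm succeeds with probability at most $1/2$ on one of them, a contradiction. So some $q$ has $B_qR^{q-1}<4K\epsilon$, which gives (1). ∎

## B Theorem 2 Proof

*Proof of Lemma 1.* Let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the nodes $1,\dots,n$, and put $w_i=\Lambda\ell_i$. These weights are bounded uniformly in $a$. The functional $\varphi\mapsto\Lambda\varphi-\sum_iw_i\varphi(i)$ annihilates polynomials of degree below $n$. Apply it to Taylor's formula

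$$\varphi(r)=P(r)+\int_0^n\frac{(r-t)_+^{n-1}}{(n-1)!}\varphi^{(n)}(t)\,dt,\qquad\deg P<n,$$

where $(r-t)_+^0=\mathbf 1\{t<r\}$. This defines $\mathcal K$. For $n\ge2$, the Taylor kernel is bounded and uniformly Lipschitz in $r\in[0,n]$, so $\mathcal K$ is bounded. For $n=1$, $\mathcal K$ is $-\mathbf 1_{[0,1]}$ or $a^{-1}\mathbf 1_{[0,a]}$, and has $L^1$ norm one. ∎

Write $V=V(q,R)$. Considering $R\le1$ and $R\ge1$ separately shows that $V\ge\max\{d,R\}$.

For $\varphi(t)=\nabla F(x+th)$, the oracle assumptions give, for either kernel,

$$\Big\|\mathbb E\,\mathrm{Rem}_{\mathcal K}(x,h)-\int\mathcal K\varphi^{(q-1)}\Big\|\le CB_q\|h\|^{q-1},\qquad\mathbb E\|\mathrm{Rem}_{\mathcal K}(x,h)\|^2\le C(1+B_q^2)\|h\|^{2q-2}. \tag{8}$$

For $q\le p$, this uses $\varphi^{(q-1)}(t)=\nabla^qF(x+th)[h]^{q-1}$ and $\|\nabla^qF\|\le L_{q-1}$. For $q=p+1$, the estimator is zero and $\|\varphi^{(p)}\|\le L_p\|h\|^p$ almost everywhere.

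**Lemma 4.** *If $\beta:=\beta_d(q,R)\le1$, then $\|\mathbb EG(x)-\nabla F(x)\|\le C\beta$ and $\mathbb E\|G(x)\|^2\le CV$.*

*Proof.* Let $F_r(x)=\mathbb EF(x+rZ)$. Gaussian integration by parts gives

$$\nabla F_r(x)=\mathbb E\nabla F(x+rZ)=\mathbb E[F(x+rZ)Z]/r .$$

Apply Lemma 1 to $\varphi(t)=\nabla F(x+tsZ)$ and take expectations:

$$\nabla F(x)=\sum_{i=1}^{q-1}w_i\nabla F_{is}(x)+\mathbb E\int\mathcal K\varphi^{(q-1)}. \tag{9}$$

Testing against unit vectors shows $\|\mathbb E[b_0(x\pm rZ)Z]\|\le B_0$. The value terms of $G$ therefore estimate the sum in (9) with bias at most $CB_0/s$. By (8) and Gaussian moment bounds, the remainder has bias at most $CB_qR^{q-1}$ and second moment at most $C(1+R^{2q-2})$.

The function $Z\mapsto F(x+rZ)-F(x-rZ)$ has mean zero and is $2rL_0$-Lipschitz. By Gaussian concentration, its fourth moment is at most $Cr^4$. Also $\mathbb E\|Z\|^4\le3d^2$. By Cauchy–Schwarz, each value term has second moment at most

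$$Cd\big(1+(1+B_0^2)/s^2\big)\le C(d+d^2/R^2)\le CV,$$

where we used $B_0/s\le\beta\le1$. ∎

*Proof of Theorem 2.* Define

$$J_t^*=\nabla F(x_t)+\frac{\nabla F(x_{t+1})-\nabla F(x_t)}a .$$

Apply the quotient rule of Lemma 1 to $r\mapsto\nabla F(x_t+rh_t)$. With Lemma 4 and (8), it shows that, conditionally on the past, $J_t-J_t^*$ has mean of norm at most $C\beta$ and variance at most $CV$.

The error $\delta_t=g_t-\nabla F(x_t)$ satisfies

$$\delta_{t+1}=(1-a)\delta_t+a(J_t-J_t^*),\qquad\mathbb E\|\delta_0\|\le C\beta+C\sqrt{aV}.$$

Unroll this recursion. The conditional means contribute at most $C\beta$. The centered terms are orthogonal martingale differences, with total second moment at most $CVa^2\sum_{i\ge0}(1-a)^{2i}\le CaV$. Hence $\mathbb E\|\delta_t\|\le C\beta+C\sqrt{aV}$ for all $t$.

We have $\langle\nabla F(x_t),h_t\rangle\le-R\|g_t\|+R\|\delta_t\|\le-R\|\nabla F(x_t)\|+2R\|\delta_t\|$. Smoothness then gives

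$$F(x_{t+1})\le F(x_t)-aR\|\nabla F(x_t)\|+2aR\|\delta_t\|+L_1a^2R^2/2 .$$

Summing over $t$, the output $\hat x$ satisfies

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{aRT}+C\beta+C\sqrt{aV}+\frac{L_1aR}2 .$$

Since $R\le V$, the stated parameters make this at most $\epsilon/3$. Markov's inequality gives success probability at least $2/3$. The number of queries is $O(1/a+T)$, as claimed. ∎

## C Theorem 3 Proof

Write $\beta=\beta_{d/\lambda^2}(q,R)$ and $V=V(q,R)$. We estimate $\nabla F(x)$ through (9), again with $s=R/\sqrt d$.

*One direction.* Fix $r\in\{s,2s,\dots,(q-1)s\}$ and put $\rho=\lambda r/q$. Then $\lambda R/(q\sqrt d)\le\rho\le R$. For a unit vector $u$ and $t\in[0,q]$, let

$$W_t=\exp\big(\alpha\langle u,Z\rangle-\alpha^2/2\big),\qquad\alpha=t\lambda/q\le\lambda .$$

Weighting by $W_t$ shifts the law of $x+rZ$ by $t\rho u$. Direct Gaussian integration gives

$$\mathbb EW_t=1,\qquad\mathbb EW_t^2\le e^{\lambda^2},\qquad\mathbb E[\|Z\|^2W_t^2]=e^{\alpha^2}(d+4\alpha^2)\le5de^{\lambda^2}.$$

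Let $(\hat w,\hat{\mathcal K})$ be the rule of Lemma 1 for $\varphi'(0)$ with $n=q$. It has $\sum_i\hat w_i=0$. Using two queries, form

$$X_u=\frac{Y_0(x+rZ)-Y_0(x)}\rho\sum_{i=1}^q\hat w_iW_i+\rho^{q-1}\,Y_q(x+rZ)[u,\dots,u]\int_0^q\hat{\mathcal K}(t)W_t\,dt .$$

The term containing $Y_0(x)$ has mean zero. Apply the rule to $\varphi(t)=F_r(x+t\rho u)$. Since $W_t\ge0$ has mean one,

$$|\mathbb EX_u-\langle\nabla F_r(x),u\rangle|\le C(B_0/\rho+B_q\rho^{q-1})\le C\beta .$$

For $q=p+1$, this uses $\|\nabla^{p+1}F_r\|\le L_p$. The moment bounds above, with $|F(x+rZ)-F(x)|\le L_0r\|Z\|$ and $\beta\le1$, give

$$\mathbb EX_u^2\le Ce^{\lambda^2}\big(d+\rho^{-2}+\rho^{2q-2}\big)\le Ce^{\lambda^2}V .$$

*All directions.* The query points do not depend on $u$. So the same samples serve every $u$ in a $1/2$-net of the unit sphere, which can be taken to have at most $5^d$ points.

Fix a small constant $c'>0$. Form $\lceil Cd/\epsilon^2\rceil$ independent groups of $\lceil Ce^{\lambda^2}V/\epsilon^2\rceil$ samples. For each $u$, take the median of the group means. If $\beta/\epsilon$ is small enough, Chebyshev's inequality puts each group mean within $c'\epsilon$ of $\langle\nabla F_r(x),u\rangle$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians are this accurate except with probability $c'\epsilon^2$.

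Choose a vector whose inner products with the net points are within $c'\epsilon$ of the medians, or zero if there is none. On the good event $\nabla F_r(x)$ is such a vector, and every such vector lies within $4c'\epsilon$ of it.

Do this for each $r$. Estimate the last term of (9) by averaging $\lceil CV/\epsilon^4\rceil$ independent copies of $\mathrm{Rem}_{\mathcal K}(x,sZ)$. By (8) and Chebyshev's inequality, its error is at most $c'\epsilon$ except with probability $c'\epsilon^2$.

For small $c'$, we obtain $\hat g$ with $\|\hat g-\nabla F(x)\|\le\epsilon/4$, except with probability $qc'\epsilon^2$. This takes $O(e^{\lambda^2}dV\epsilon^{-4})$ queries.

*Descent.* Start at $0$. Return $x$ if $\|\hat g\|\le3\epsilon/4$, and otherwise move to $x-\hat g/L_1$. When the estimates are accurate, a returned point is $\epsilon$-stationary, and each move decreases $F$ by at least

$$\frac{\|\nabla F(x)\|^2-\|\hat g-\nabla F(x)\|^2}{2L_1}\ge\frac{3\epsilon^2}{32L_1}.$$

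So we may cap the number of iterations at $O(\epsilon^{-2})$. For small $c'$, all estimates are accurate with probability at least $2/3$. ∎

## D Corollaries 1 and 2 Proofs

*Proof of Corollary 1.* For the upper bounds, apply Theorem 2 to the pairs $(q,CB_0\sqrt d/\epsilon)$, $(q,d^{1/q})$ and $(p+1,c\epsilon^{1/p})$, respectively.

Let $N=\max\{2,N^\star\}$. These bounds give $\log N\le C\log(d/\epsilon)$, so $D\ge cd/\log(d/\epsilon)$. In each row, $D$ is thus large enough for Theorem 1 to supply a pair $(q',R)$ satisfying (1) and (2). The resulting lower bounds exceed $2$ for small $\epsilon$, so they apply to $N^\star$. In the first two rows, $R\ge1$ forces $q'\ge q$, because $B_2,\dots,B_{q-1}$ exceed $C\epsilon$.

*First row.* Condition (1) gives $R\ge cB_0\sqrt D/\epsilon\ge1$. Hence $N\ge cR^{2q-2}\epsilon^{-2}\ge cD^{q-1}\epsilon^{-2q}$.

*Second row.* Put $R_1=d^{1/q}$, and recall that $\tau(R)=\min\{1+1/(\epsilon R),D\}$. If $R\le R_1$, then $V\ge(d/R)^2\ge R_1^{2q-2}$ and $\tau(R)\ge\tau(R_1)$. If $R>R_1$, then $V\ge R^{2q-2}$, and $R^{2q-2}\tau(R)$ is increasing in $R$. Either way,

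$$N\ge c\,\epsilon^{-2}R_1^{2q-2}\tau(R_1).$$

For $d\ge1/\epsilon$ and small $\epsilon$, we have $D\ge1+d^{1-1/q}\ge1+1/(\epsilon R_1)$. This gives the stated bound.

*Third row.* Condition (1) gives $R\le C\epsilon^{1/(q'-1)}\le C\epsilon^{1/p}$. Also $D\ge\epsilon^{-2}$ for small $\epsilon$. Thus $V\ge cd^2\epsilon^{-2/p}$ and $\tau(R)\ge c\epsilon^{-1-1/p}$, and (2) gives the bound. ∎

*Proof of Corollary 2.* The first claim is immediate if $\epsilon>c\min\{1,B_1\}$. Otherwise (1) gives

$$\mathcal B(N)\le\Big(\frac{B_0\sqrt D}R\Big)^{1-1/q}\big(B_qR^{q-1}\big)^{1/q}\le C\epsilon .$$

For the converse, suppose first that $\mathcal B(N)=B_1$. By [1, Lemma 3], $n$ steps of stochastic gradient descent with step size $\gamma\le1/L_1$ satisfy

$$\frac1n\sum_{t<n}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{n\gamma}+\gamma L_1\sigma_1^2+B_1^2 .$$

With $\gamma=c\epsilon^2$ and a uniformly random iterate as output, $O(\epsilon^{-4})$ queries suffice.

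Otherwise, let $q$ attain the minimum in $\mathcal B(N)$. Put $\lambda^2=\min\{d,\tfrac12\log N\}$, which is at least $1$ by the assumption on $N$. Then $d/\lambda^2\le2D$.

Take $R=C'B_0\sqrt D/\epsilon$ with $C'$ a large constant. The first term of $\beta_{d/\lambda^2}$ is at most $\sqrt2\,\epsilon/C'$. The second is $(C')^{q-1}\mathcal B(N)^q/\epsilon^{q-1}$, which is a small multiple of $\epsilon$ when $\epsilon/\mathcal B(N)$ is large. If this $R$ is below $c'\epsilon^{1/p}$, for a small constant $c'$, use the pair $(p+1,c'\epsilon^{1/p})$ instead.

In both cases Theorem 3 applies, and $c\epsilon\le R\le C\sqrt d(1+B_0)/\epsilon$. Its query bound is at most $\sqrt N$ times a fixed polynomial in $d$, $1+B_0$ and $1/\epsilon$. By the assumption on $N$, this is at most $N$. ∎
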